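# The double descent peak and the hard edge for random features with a variance profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridgeless regression with random features becomes unstable near the interpolation threshold. We determine this instability when the data and the weights have variance profiles that may vanish on blocks. The test error is of order $N^\ell$, where $N$ is the common scale of the dimensions and $\ell\ge 0$ is the length of the longest chain in the square part of the Dulmage–Mendelsohn decomposition of the zero pattern. At the threshold, the rescaled error is asymptotically the partition function of a directed polymer with inverse chi-squared weights. A matrix version of this polymer gives the joint limit law of the smallest singular values, both for random feature matrices and for matrices with independent entries. This identifies the hard edge for every block zero pattern that permits invertibility. Edelman's law and the hard edges of products of Gaussian matrices are special cases.

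## 1 Introduction

We study regression with random features (RF) from independent samples $(x_i,y_i)_{i\le n}$ that need not be identically distributed. Given weights $w_1,\dots,w_m\in\mathbb R^p$ and an activation $h$, the feature matrix is
$$\Phi=\big(h(w_j^\top x_i/\sqrt p)\big)_{i\le n,\,j\le m}.$$
Dabo and Bigot [1] let the diagonal covariance of $x_i$ depend on $i$ and derive asymptotic equivalents of the risks at a fixed ridge. Their experiments show a peak that sharpens as the ridge decreases, at $m=n$ or at $m=p$ depending on $h$.

This leaves open what a variance profile does to the peak itself. Equivalents at a fixed ridge cannot tell, because the top of the peak is governed by the few smallest singular values of $\Phi$, known as its hard edge. In this paper we find the position and the height of the ridgeless peaks, their law at the interpolation threshold, and the hard edge.

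### 1.1 Main contributions and related works

#### 1.1.1 The zero pattern of a variance profile

As in Dabo and Male [2], both the data and the weights have profiles:
$$x_i\sim\mathcal N\big(0,\operatorname{diag}_l(\gamma_{il}^2)\big),\qquad w_j\sim\mathcal N\big(0,\operatorname{diag}_l(\eta_{jl}^2)\big),\qquad s_{ij}^2=\frac1p\sum_{l=1}^p\gamma_{il}^2\eta_{jl}^2 .$$
The overlap $s_{ij}$ vanishes when neuron $j$ reads only coordinates that are absent from sample $i$. This happens, for instance, with missing modalities and locally connected features.

We split the samples into $L$ classes and the neurons into $L'$ groups, all of size $N$. A fixed matrix $\mathcal P\in\{0,1\}^{L\times L'}$ records which overlaps are nonzero. The variances may still change from one sample or neuron to the next. By the Dulmage–Mendelsohn decomposition [3], the rows and columns of $\mathcal P$ can be permuted so that
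$$\mathcal P=\begin{pmatrix}\mathcal P_{\rm v}&0&0\\ *&\mathcal P_{\rm s}&0\\ *&*&\mathcal P_{\rm h}\end{pmatrix}.\tag{1.1}$$
The three parts, any of which may be empty, have the following properties.

- In $\mathcal P_{\rm v}$, every nonempty set of columns meets more rows than it has elements.
- The part $\mathcal P_{\rm s}$ is square with unit diagonal.
- In $\mathcal P_{\rm h}$, every nonempty set of rows meets more columns than it has elements.

The square part is in turn block triangular. We write $\ell$ for the largest number of its blocks that form a chain (see Section 2), with $\ell=0$ if it is empty.

#### 1.1.2 Ridgeless regression with random features

For a nonlinear odd activation, we prove that the ridgeless test error is of order $N^\ell$. It therefore diverges exactly when the square part is nonempty, and it can diverge like any positive integer power of $N$. When $\mathcal P=\mathcal P_{\rm s}$, we show that
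$$\frac{E_{\rm test}}{N^{\ell}}=\sum_{a_1\to\cdots\to a_\ell}\ \frac{\rho_{a_1}\,\omega_{a_1a_2}\cdots\omega_{a_{\ell-1}a_\ell}\,t_{a_\ell}}{Z_{a_1}^2\cdots Z_{a_\ell}^2}+o_P(1).\tag{1.2}$$
The sum runs over the longest chains of blocks. The $Z_a$ are asymptotically independent standard Gaussian variables, and the weights $\rho,\omega,t$ come from a fixed-point equation. The sum is the partition function of a directed polymer. On a square grid it is Seppäläinen's log-gamma polymer [4].

For identically distributed data, the RF risk curve was computed in [5] and its two peaks were discussed in [6]. For a Gaussian design, the inverse chi-squared law near the threshold is classical [7]. Variance profiles produce further peaks in linear regression [8] and with linear random features [9].

The closest work on this side is by Huang, Ye, Laha and Austern [10]. They locate the peaks of over-parameterized linear regression through the Dulmage–Mendelsohn structure, using deterministic equivalents along a vanishing ridge. Our results concern nonlinear features and the random top of the peak.

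#### 1.1.3 The hard edge

Edelman [11] found the law of the least singular value of a square Gaussian matrix, and Tao and Vu [12] proved its universality for iid entries. Che and Lopatto [13] treat positive profiles with short-range correlations, and Häggblom [14] treats deterministic preconditioning.

For profiles with zeros, Cook [15] gives lower bounds on the least singular value. Krüger and Renfrew [16] show that the self-consistent density has a singularity at the origin, whose degree is determined by a longest chain. The microscopic mean density of Gaussian block models has also been studied by Ebke and Krüger (cited from memory). For RF matrices with a common row covariance, local laws away from the origin are proved in [17].

We show that the smallest singular values are of order $N^{-\ell/2}$, and we identify their joint limit for every square pattern with a perfect matching. To our knowledge, this classification is new even for independent entries.

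#### 1.1.4 The kernel of a scaled matrix

Within each block, we put the row covariances in isotropic position by a scaling of the kind used by Forster and Gurvits [18, 19]. We then add the rows one at a time and follow their common kernel. A spectral gap, which expresses the irreducibility of the block, makes the compression of any fixed matrix to this kernel contract to a scalar. The kernel then behaves like a uniformly random subspace. For iid entries, Gaussian behaviour of the normal vector is due to Nguyen and Vu [20].

Two ideas come from [12]: projecting the last few rows on the kernel of the others, and recovering the hard edge from a random sketch of the inverse.

### 1.2 Organization of the paper

Section 2 gives the assumptions and defines the polymer. The results are stated in Section 3 and proved in Section 4. Section 5 contains examples. The Appendix proves the lemmas of Section 2.

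## 2 Notation and preliminaries

Throughout, $n=LN$, $m=L'N$ and $N\to\infty$. The pattern $\mathcal P$ is fixed and has no zero column. Positive constants $c,C$ do not depend on $N$, and "w.h.p." means with probability tending to one. We write $X\asymp_P Y$ if $X/Y$ and $Y/X$ are tight.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The restriction of a vector or square matrix to an index set $J$ is denoted by $[J]$. Let $\Pi_\nu$ be the coordinate projection on group $\nu$. For a sample $i$ in class $\mu$, put $D_i=\sum_\nu\mathcal P_{\mu\nu}\Pi_\nu$.

**Assumption 2.1 (RF model).**

- We have $cN\le p\le CN$ and $|\gamma_{il}|,|\eta_{jl}|\le C$. For $i$ in class $\mu$ and $j$ in group $\nu$, $s_{ij}=0$ if $\mathcal P_{\mu\nu}=0$, and $s_{ij}\ge c$ otherwise.
- The activation $h$ is odd, nonlinear and $C^2$, and $h''$ is polynomially bounded.
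- The responses are $y_i=f_*(x_i)+\varepsilon_i$, where $f_*$ is odd and $C$-Lipschitz, and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed.
- All the $x_i$, $w_j$ and $\varepsilon_i$ are independent.

This covers $\tanh$ and the nonlinear odd polynomials of [1]. It also covers their linear target, after conditioning on its coefficients. Write $W$ and $X$ for the matrices of weights and data. With $\hat\theta=\Phi^+y$, the test error is
$$E_{\rm test}=\frac1n\,\mathbb E\big[\|\tilde y-\tilde\Phi\hat\theta\|^2\ \big|\ W,X,y\big],$$
where $(\tilde\Phi,\tilde y)$ is built from the same weights and an independent copy of the sample.

Our proofs use only the following properties. Fix $k\ge1$ and let $Y\in\mathbb R^{n\times k}$ be a matrix of labels. Write $\zeta_i\in\mathbb R^{m+k}$ and $\phi_i\in\mathbb R^m$ for the rows of $(\Phi\ Y)$ and of $\Phi$, and $\mathbf K_i$ and $K_i$ for their covariances.

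**Assumption 2.2.** The $\zeta_i$ are independent and centered. Uniformly in $i$:

- **(A1)** $cD_i\preceq K_i\preceq CD_i$ and $\|\mathbf K_i\|\le C$.
- **(A2)** $\|\zeta_i^\top B\zeta_i-\operatorname{Tr}(\mathbf K_iB)\|_{L^r}\le C_r\|B\|_F$ for every symmetric $B$ and every $r<\infty$.
- **(A3)** If $\|v\|$ is bounded and $\sum_jv_j^4\to0$, then $\mathbb E e^{\mathrm i\langle v,\phi_i\rangle}-e^{-v^\top K_iv/2}\to0$.

**Lemma 2.1.** *Assumption 2.2 holds in the following cases.*

*(a) $\Phi_{ij}=s_{ij}\xi_{ij}$ and $Y$ is an independent standard Gaussian matrix. Here $s_{ij}\in[c,C]$ on the pattern and $s_{ij}=0$ off it, and the $\xi_{ij}$ are independent and centered, with unit variance and uniformly bounded moments of each order.*

*(b) The RF model, conditionally on $W$ in a set $\mathcal W$ of probability tending to one. The columns of $Y$ may be the response, independent Gaussian vectors, or the features of finitely many further neurons.*

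*With Gaussian labels, (b) also holds for $\Phi^\top$ conditionally on $X$.*

Suppose now that $\mathcal P$ is square with unit diagonal. Any square pattern with a perfect matching can be permuted to this form, and all other square patterns make $\Phi$ singular.

Draw an arrow from $\nu$ to $\mu$ when $\mathcal P_{\mu\nu}=1$. The strongly connected components are the *blocks*. Block $a$ has rows $I_a$ and columns $J_a$, both of cardinality $n_a$. We write $b\to a$ if $b\ne a$ and an arrow leads from $b$ to $a$. Let $\ell(a)$ be the largest number of blocks in a chain $a_1\to\cdots\to a$, and let $\ell=\max_a\ell(a)$.

**Lemma 2.2.** *Under (A1), for each block $a$ there are unique positive numbers $(\kappa_i)_{i\in I_a}$ with product one such that*
$$M_a=\frac1{n_a}\sum_{i\in I_a}\frac{K_i[J_a]}{\kappa_i},\qquad \kappa_i=\frac1{n_a}\operatorname{Tr}\big(K_i[J_a]M_a^{-1}\big).\tag{2.1}$$
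*They satisfy $c\le\kappa_i\le C$ and $cI\preceq M_a\preceq CI$. The matrix*
$$Q_{ij}=\frac{\operatorname{Tr}(K_i[J_a]M_a^{-1}K_j[J_a]M_a^{-1})}{n_a^2\kappa_i\kappa_j}$$
*is positive semidefinite and doubly stochastic, and its second eigenvalue is at most $1-c$.*

Put $\mathbf M_a=n_a^{-1}\sum_{i\in I_a}\mathbf K_i/\kappa_i$. Let $\mathbf S_a$ be the Schur complement of $M_a$ in $\mathbf M_a$, so that $z^\top\mathbf S_az$ is the minimum of $(z+u)^\top\mathbf M_a(z+u)$ over $u$ supported on $J_a$. The *weights* are
$$\rho_a=\mathbf S_a[\text{labels}]\in\mathbb R^{k\times k},\qquad t_a(A)=\frac1N\operatorname{Tr}\big(A[J_a]M_a^{-1}\big),\qquad \omega_{ba}=t_b(\mathbf S_a).$$
By (A1), $c\le\omega_{ba}\le C$ whenever $b\to a$.

**Definition 2.3.** Given invertible $k\times k$ matrices $(Z_a)$, define recursively
$$\Xi_a=\begin{cases}\rho_a&\text{if }\ell(a)=1,\\ \sum_{b\to a,\ \ell(b)=\ell(a)-1}\omega_{ba}R_b&\text{otherwise,}\end{cases}\qquad R_a=\Xi_a^{1/2}(Z_aZ_a^\top)^{-1}\Xi_a^{1/2}.$$
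The *polymer* is $\mathcal Z(A)=\sum_{\ell(a)=\ell}t_a(A)R_a$.

For $k=1$, this is the sum in (1.2). On the square lattice, recursions of this inverse-Wishart type appear in [21].

**Lemma 2.4.** *In the RF model, let $\bar{\mathbf K}=n^{-1}\sum_i\mathbf K_i$. Each of $\rho_a$, $\omega_{ba}$, $t_a(I)$ and $t_a(\bar{\mathbf K})$ is within $o_P(1)$ of a deterministic quantity.*

We shall apply statements that are proved for deterministic sequences of laws to conditional laws whose constants are tight. This is justified by restricting to an event of probability close to one on which the constants are bounded, and arguing along subsequences.

## 3 Main results

### 3.1 Polymer equivalents and the hard edge

**Theorem 3.1.** *Let $\mathcal P$ be square with unit diagonal. Suppose that Assumption 2.2 holds and that $\rho_a\succeq cI_k$ whenever $\ell(a)=1$. Then $\Phi$ is invertible w.h.p.*

*Moreover, on an enlarged probability space there are matrices $(Z_a)$, converging jointly in law to independent standard Gaussian matrices, such that $\Psi=\binom{\Phi^{-1}Y}{-I_k}$ satisfies*
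$$N^{-\ell}\,\Psi^\top A\Psi-\mathcal Z(A)\to0\quad\text{in probability}$$
*for every deterministic sequence of symmetric matrices $A$ of bounded norm.*

Now take $Y$ standard Gaussian and independent of $\Phi$. Each $\rho_a$ is then a multiple of $I_k$, and the weights do not depend on $k$. Suppose that they converge, which is always true along subsequences. Let $\mathcal Z_k$ denote $\mathcal Z(I)$ with the limiting weights and independent standard Gaussian $Z_a$. Write $s_1(\Phi)\le s_2(\Phi)\le\cdots$ for the singular values.

**Theorem 3.2.** *In this setting, the decreasing sequence of eigenvalues of $\mathcal Z_k/k$ converges in law, as $k\to\infty$, to a sequence $\mathcal E$ whose terms are almost surely positive. As $N\to\infty$,*
$$\big(N^{-\ell}s_j(\Phi)^{-2}\big)_{j\ge1}\Longrightarrow\mathcal E .$$
*Both convergences hold in the space of square-summable sequences, with finite sequences padded by zeros.*

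*If the longest chain is unique, let $\omega$ be the product of the weights along it. Then the numbers $\omega N^\ell s_j(\Phi)^2$ have the same joint limit as the numbers $k\,s_j(Z_1\cdots Z_\ell)^2$, for independent $k\times k$ standard Gaussian matrices $Z_1,\dots,Z_\ell$. In particular, for a single block,*
$$\mathbb P\big(\omega Ns_1(\Phi)^2>t\big)\to e^{-t/2-\sqrt t}.$$

By Lemmas 2.1 and 2.4, this applies to independent entries and, unconditionally, to RF matrices.

### 3.2 The test error

**Theorem 3.3.** *Suppose that Assumption 2.1 holds.*

*(i) For every pattern, $E_{\rm test}\asymp_PN^\ell$, with $\ell\ge0$ computed from $\mathcal P_{\rm s}$.*

*(ii) If $\mathcal P=\mathcal P_{\rm s}$, then (1.2) holds with $t_a=t_a(\bar{\mathbf K})$. The weights lie in $[c,C]$ and may be taken deterministic.*

*(iii) Suppose in addition that the longest chain is unique. Add $k-1$ neurons, each with $s_{ij}\ge c$ for all $i$. Then*
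$$\frac{E_{\rm test}}{\omega N^\ell}\Longrightarrow\frac1{\chi^2_{k,1}\cdots\chi^2_{k,\ell}},$$
*where the factors are independent chi-squared variables with $k$ degrees of freedom. The deterministic number $\omega$ lies, for large $N$, between two positive constants that do not depend on $k$.*

Thus the error falls off like $(N/k)^\ell$ inside the critical window. For rectangular patterns we determine only the order of the error. Activations that are not odd are not covered.

## 4 Proof of the main results

### 4.1 The kernel of a scaled matrix

**Proposition 4.1.** *Let $\psi_1,\dots,\psi_n$ be independent centered vectors in $\mathbb R^d$, with $d=n+k$. Suppose that they satisfy (A2) and that their covariances $K_i$ have bounded norm. Assume also:*

*(a) $n^{-1}\sum_iK_i=I$ and $|\operatorname{Tr}K_i-d|\le C$.*

*(b) The matrix $G_{ij}=n^{-1}\big(d^{-1}\operatorname{Tr}K_iK_j-d^{-2}\operatorname{Tr}K_i\operatorname{Tr}K_j\big)$ has norm at most $1-4\beta$, for a constant $\beta\in(0,1/4)$.*

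*(c) For some $d\times d$ matrix $U$ of bounded norm, the conclusion of (A3) holds for the $\psi_i$ whenever $\|v\|$ is bounded and $\sum_j(Uv)_j^4\to0$.*

*Then w.h.p. the orthogonal complement of the $\psi_i$ has dimension $k$. A uniformly chosen orthonormal basis $V\in\mathbb R^{d\times k}$ of it satisfies:*

*(i) $V^\top AV-d^{-1}\operatorname{Tr}(A)I_k\to0$ in probability, for deterministic symmetric $A$ of bounded norm.*

*(ii) $\sqrt d\,E^\top V$ converges in law to a standard Gaussian matrix, for deterministic $E$ with a fixed number of orthonormal columns.*

*Proof.* We reveal the rows in uniformly random order, starting from $P_d=I$. At stage $q=d,d-1,\dots,k+1$, the projection $P=P_q$ has rank $q$, and a set $\mathcal R_q$ of $q-k$ rows is unused. Draw $i$ uniformly from $\mathcal R_q$ and set
$$u=P\psi_i/\|P\psi_i\|,\qquad P_{q-1}=P-uu^\top .$$
If $P\psi_i=0$, let $u$ be any unit vector in the range of $P$. Write $\mathbb E_q$ for the expectation given the indices and rows already used, and $\operatorname{av}_q$ for the average over $i\in\mathcal R_q$.

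For symmetric $A$ and $A'$, define
$$\tau_q(A)=\frac{\operatorname{Tr}PA}q,\qquad A^\circ=PAP-\tau_q(A)P,\qquad \langle A,A'\rangle_q=\frac{\operatorname{Tr}A^\circ A'^\circ}q,\qquad \operatorname{var}_q(A)=\langle A,A\rangle_q .$$
We monitor three quantities:
$$G_q=\big(n^{-1}\langle K_i,K_j\rangle_q\big)_{i,j\le n},\qquad \Delta_q=\max_{i\le n}|\tau_q(K_i)-1|,$$
$$\delta_q=\|\operatorname{av}_qK_i-I\|+\|\operatorname{av}_qK_i\otimes K_i-\operatorname{av}_dK_i\otimes K_i\|.$$
Put $q_0=\lceil d^{\beta/4}\rceil$ and $\epsilon=q_0^{-1/4}$. A stage $q\ge q_0$ is *regular* if it and all earlier stages satisfy
$$\delta_q\le q^{-1/3},\qquad \Delta_q\le\epsilon,\qquad \|G_q\|\le1-3\beta .$$
Stage $d$ is regular for large $d$. All processes below are frozen at the first irregular stage.

**Step 1: one row.** Fix $i$ with $T_i:=\operatorname{Tr}K_iP\ge q/2$, and let $B=PBP$ be symmetric. We have
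$$u^\top Bu-\frac{\psi_i^\top B\psi_i}{T_i}=u^\top Bu\ \frac{T_i-\psi_i^\top P\psi_i}{T_i}.$$
By (A2), the $L^r$ norms of $\psi_i^\top B\psi_i$ and $T_i-\psi_i^\top P\psi_i$ are $O(\|B\|_*)$ and $O(\sqrt q)$. If $\psi_i^\top P\psi_i\ge q/4$, then $|u^\top Bu|\le4|\psi_i^\top B\psi_i|/q$. The complementary event has probability $O(q^{-r})$ for every $r$, and on it the right side is at most $\|B\|$ in absolute value. Therefore
$$\big\|u^\top Bu-\psi_i^\top B\psi_i/T_i\big\|_{L^r}\le C_rq^{-3/2}\|B\|_* .\tag{4.1}$$
Using (A2) again, together with $\|B\|_*\le\sqrt q\,\|B\|_F$, we get
$$\|u^\top Bu\|_{L^r}\le C_r\frac{\|B\|_*}q,\qquad \Big\|u^\top Bu-\frac{\operatorname{Tr}K_iB}{T_i}\Big\|_{L^r}\le C_r\frac{\|B\|_F}q .\tag{4.2}$$
At a regular stage, averaging (4.1) over $i$ gives
$$\mathbb E_q[u^\top Bu]=\frac{\operatorname{Tr}B}q+O\Big((\epsilon+q^{-1/2})\frac{\|B\|_*}q\Big).\tag{4.3}$$

**Step 2: contraction.** Let $q>q_0$ be regular. For any symmetric $A$, put $B=A^\circ$ and $\mathsf v=\operatorname{var}_q(A)$. Since centering reduces the Frobenius norm,
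$$(q-1)\operatorname{var}_{q-1}(A)\le\|P_{q-1}BP_{q-1}\|_F^2=q\mathsf v-2u^\top B^2u+(u^\top Bu)^2.\tag{4.4}$$
By (4.3), $\mathbb E_q[u^\top B^2u]=\mathsf v(1+O(\epsilon))$. We have $\operatorname{Tr}K_iB=q\langle A,K_i\rangle_q$ and $|\langle A,K_i\rangle_q|\le C\sqrt{\mathsf v}$. Hence (4.2) gives
$$\mathbb E_q(u^\top Bu)^2=\operatorname{av}_q\langle A,K_i\rangle_q^2+O(\epsilon\mathsf v).$$
Now $\langle A,K_i\rangle_q^2=q^{-2}\operatorname{Tr}\big((B\otimes B)(K_i\otimes K_i)\big)$, and $\|B\otimes B\|_*\le q^2\mathsf v$. Also, $G_q$ is the Gram matrix of the $n^{-1/2}K_i$ for the form $\langle\cdot,\cdot\rangle_q$. It follows that
$$\operatorname{av}_q\langle A,K_i\rangle_q^2\le\operatorname{av}_d\langle A,K_i\rangle_q^2+\delta_q\mathsf v\le(\|G_q\|+\delta_q)\,\mathsf v.\tag{4.5}$$

Write the right side of (4.4) as $(q-1)\mathsf v(1+\xi)$. For large $d$, the estimates above give $\mathbb E_q\xi\le-2\beta/q$, and (4.2) gives $\|\xi\|_{L^r}\le C_r/q$. So for each fixed integer $r\ge1$ and large $d$,
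$$\mathbb E_q[\operatorname{var}_{q-1}(A)^r]\le(1-\beta r/q)\operatorname{var}_q(A)^r.\tag{4.6}$$
The threshold on $d$ does not depend on $A$. Iterating, for $q\ge q_0$,
$$\mathbb E[\operatorname{var}_q(A)^r;\ q\text{ regular}]\le C_r\|A\|^{2r}(q/d)^{\beta r}.\tag{4.7}$$

**Step 3: w.h.p. every stage down to $q_0$ is regular.** We treat the three conditions in turn.

*The bound on $\delta_q$.* We use the matrix Hoeffding inequality for sampling without replacement [22, 23]. It states that the average of $s$ bounded symmetric $D\times D$ matrices, sampled from a finite collection, deviates from its mean by more than $t$ with probability at most $2De^{-cst^2}$. Thus $\delta_q\le q^{-1/3}$ for all $q\ge q_0$, w.h.p.

*The bound on $G_q$.* For $z\in\mathbb R^n$, we have $z^\top G_qz=\operatorname{var}_q(n^{-1/2}\sum_iz_iK_i)$. So (4.6) gives $\mathbb E_qG_{q-1}\preceq G_q$ at regular stages. The entries of $G_{q-1}-G_q$ are $O(1/(nq))$, so its Frobenius norm is $O(1/q)$. By Doob's inequality, the martingale part of $G_q$ is $O_P(q_0^{-1/2})$ uniformly in $q\ge q_0$. Hence $\|G_q\|\le1-4\beta+o_P(1)$.

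*The bound on $\Delta_q$.* For $A$ of bounded norm and $B=A^\circ$,
$$\tau_{q-1}(A)-\tau_q(A)=-\frac{u^\top Bu}{q-1}=O(1/q).$$
Since $\operatorname{Tr}B=0$, we have $\operatorname{av}_q\langle A,K_i\rangle_q=O(\delta_q)$. By (4.1) and (4.5), at regular stages,
$$|\mathbb E_q u^\top Bu|\le\Big|\operatorname{av}_q\frac{\langle A,K_i\rangle_q}{\tau_q(K_i)}\Big|+Cq^{-1/2}\le Cq^{-1/3}+C\Delta_q\big(\sqrt{\operatorname{Tr}G_q}+q^{-1/6}\big).$$
Let $\Lambda$ be the sum of $q^{-1}(\sqrt{\operatorname{Tr}G_q}+q^{-1/6})$ over regular $q>q_0$. By (4.7), $\mathbb E\Lambda\le C$.

By Azuma's inequality, the martingale part of $\tau_q(A)$ stays below $q_0^{-1/3}$ in absolute value, except with probability $2\exp(-cq_0^{1/3})$. A union bound over $A=K_1,\dots,K_n$ and the discrete Gronwall lemma give, w.h.p.,
$$\Delta_q\le Cq_0^{-1/3}e^{C\Lambda}=o_P(\epsilon).$$

These three estimates hold up to and including the first irregular stage, so w.h.p. there is none. The last argument also gives $\tau_{q_0}(A)-\tau_d(A)\to0$ in probability for any $A$ of bounded norm.

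At stage $q_0$ we have $\|A^\circ\|^2\le q_0\operatorname{var}_{q_0}(A)$ and $(q_0/d)^\beta\le Cq_0^{-3}$. Apply (4.7) with $r$ large, Markov's inequality and a union bound. We obtain, w.h.p.,
$$\max_i\|P_{q_0}(K_i-I)P_{q_0}\|\le2\epsilon,\tag{4.8}$$
and $\|P_{q_0}(A-\tau_d(A)I)P_{q_0}\|\to0$ in probability. These bounds pass to subspaces. They prove (i) once the dimension is known to be $k$.

Call a stage $q<q_0$ regular if stage $q_0$ is regular and (4.8) holds. Then (4.3) holds at these stages too.

**Step 4: fixed vectors.** For a deterministic unit vector $e$, put $\alpha_q=(d/q)\|P_qe\|^2$. Apply (4.2) and (4.3) to $B=Pee^\top P$. At regular stages,
$$\mathbb E_q\alpha_{q-1}=\alpha_q\Big(1+O\Big(\frac{\epsilon+q^{-1/2}}q\Big)\Big),\qquad \mathbb E_q(\alpha_{q-1}-\alpha_q)^2\le\frac{C\alpha_q^2}{q^2}.$$
Fix a large integer $q_1$. Since $\epsilon\log d\to0$, iterating for the first two moments of the frozen process gives
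$$\mathbb E(\alpha_{q_1}-1)^2\le Cq_1^{-1/2}+o(1),\tag{4.9}$$
uniformly in $e$. Let $f_1,\dots,f_d$ be the rows of $U$. Then
$$\mathbb E\Big[\sum_j\|P_{q_1}f_j\|^4;\ q_1\text{ regular}\Big]\le Cq_1^2/d\to0.\tag{4.10}$$
By Step 1, the probability that $P_q\psi_i=0$ at some stage $q>q_1$ is at most $C/q_1+o(1)$.

**Step 5: the last rows.** Condition on the process up to stage $q_1$, and let $O$ be an orthonormal basis of the range of $P_{q_1}$. By (4.8), (4.10) and (c), the $q_1-k$ remaining vectors $O^\top\psi_i$ converge in law to independent standard Gaussian vectors of $\mathbb R^{q_1}$.

Their orthogonal complement therefore has dimension $k$ w.h.p. A uniform orthonormal basis $O'\in\mathbb R^{q_1\times k}$ of it is asymptotically Haar distributed. Outside an event of probability $C/q_1+o(1)$, we may take $V=OO'$, and then
$$\sqrt d\,E^\top V=\big(\sqrt{d/q_1}\,E^\top O\big)\big(\sqrt{q_1}\,O'\big).$$
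By (4.9) and polarization, the Gram matrix of the rows of the first factor is $I+O_P(q_1^{-1/4})+o_P(1)$. A fixed-size corner of a Haar orthogonal matrix of size $q_1$, multiplied by $\sqrt{q_1}$, is asymptotically standard Gaussian. Letting $d\to\infty$ and then $q_1\to\infty$ proves the dimension statement and (ii). ∎

### 4.2 Proof of Theorem 3.1

Order the blocks so that $b\to a$ implies $b<a$. Write $\Psi=\Psi_0+\sum_b\Psi_b$, where $\Psi_0$ keeps the label coordinates and $\Psi_b$ keeps those in $J_b$. We prove by induction that the diagonal block $b$ of $\Phi$ is invertible w.h.p., and that
$$N^{-\ell(b)}\Psi_b^\top A\Psi_b=t_b(A)R_b+o_P(1),\qquad \|e^\top\Psi_b\|=O_P\big(N^{(\ell(b)-1)/2}\big).\tag{4.11}$$
Here $A$ is deterministic with bounded norm, and $e$ is any unit vector determined by the rows of earlier blocks.

Set $\ell(0)=0$. For $b'<b$, (4.11) bounds the cross terms:
$$\Psi_{b'}^\top A\Psi_b=O_P\big(N^{(\ell(b')+\ell(b)-1)/2}\big).\tag{4.12}$$
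Together, (4.11) and (4.12) imply the theorem.

Fix $a$ and condition on the rows of earlier blocks. Put
$$\Psi'=N^{-(\ell(a)-1)/2}\Big(\Psi_0+\sum_{b\to a}\Psi_b\Big),\qquad \lambda_i=-\Psi'^\top\zeta_i\quad(i\in I_a).$$
The equations of block $a$ read $\phi_i[J_a]^\top\Theta=\lambda_i^\top$, where $\Theta$ is $N^{-(\ell(a)-1)/2}$ times the $J_a$ part of $\Psi$.

The average of $\kappa_i^{-1}\operatorname{Cov}(\phi_i[J_a],\lambda_i)$ over $I_a$ is a $2\times2$ block matrix. Its upper blocks are $M_a$ and a matrix that we call $B$. The Schur complement of $M_a$ in it is $\hat\Xi=\Psi'^\top\mathbf S_a\Psi'$. By the induction hypothesis and (4.12),
$$\|\Psi'\|=O_P(1),\qquad \hat\Xi=\Xi_a+o_P(1),\qquad \|\hat\Xi^{-1}\|=O_P(1).$$
Define
$$U=\begin{pmatrix}M_a^{-1/2}&-M_a^{-1}B\hat\Xi^{-1/2}\\0&\hat\Xi^{-1/2}\end{pmatrix},\qquad \psi_i=\kappa_i^{-1/2}\,U^\top\binom{\phi_i[J_a]}{\lambda_i}.$$

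We check the hypotheses of Proposition 4.1, with $d=n_a+k$.

- Each $\psi_i$ is the image of $\zeta_i$ under a map of norm $O_P(1)$, so (A2) holds.
- The covariances of the $\psi_i$ average to $I$. Their upper left blocks are $M_a^{-1/2}K_i[J_a]M_a^{-1/2}/\kappa_i$, which have trace $n_a$ by (2.1). This gives (a).
- The $k$ extra coordinates change each trace by $O(1)$. So $G$ differs from $Q-n_a^{-1}\mathbf 1\mathbf 1^\top$ by $O(n_a^{-2})$ in each entry, and Lemma 2.2 gives (b).
- If $\sum_j(Uv)_j^4\to0$, the contribution of $\lambda_i$ to $\langle\psi_i,v\rangle$ tends to zero in $L^2$. Then (A3) gives (c).

Write the resulting basis as $V=\binom{V_1}{V_2}$, with $V_2$ of size $k\times k$, and set $Z_a=\sqrt d\,V_2$. By (ii), $Z_a$ is asymptotically standard Gaussian conditionally on the earlier blocks. This gives the joint convergence of the $Z_a$, and it shows that $V_2$ is invertible w.h.p.

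The columns of $UV$ span the kernel of the matrix with rows $(\phi_i[J_a],\lambda_i)$. Since its last $k$ rows form an invertible matrix, the diagonal block of $\Phi$ is invertible. Normalizing those rows to $-I_k$ yields
$$\Theta=M_a^{-1}B-\sqrt d\,M_a^{-1/2}V_1Z_a^{-1}\hat\Xi^{1/2}.$$
The first term has norm $O_P(1)$. Part (i) of the proposition, applied to $M_a^{-1/2}A[J_a]M_a^{-1/2}$ padded with zeros, gives
$$N^{-1}\Theta^\top A[J_a]\Theta=t_a(A)\,\hat\Xi^{1/2}(Z_aZ_a^\top)^{-1}\hat\Xi^{1/2}+o_P(1).$$
Part (ii) gives $\|e^\top\Theta\|=O_P(1)$. This is (4.11) for block $a$. ∎

### 4.3 Proof of Theorem 3.2

Let $T=N^{-\ell}(\Phi\Phi^\top)^{-1}$, and let $\lambda(\cdot)$ denote the decreasing sequence of eigenvalues. By Theorem 3.1, $Y^\top TY\Rightarrow\mathcal Z_k$ for each $k$.

For $k=1$, the Paley–Zygmund inequality gives $\mathbb P(Y^\top TY\ge\frac12\operatorname{Tr}T\mid T)\ge\frac1{12}$. Hence $\operatorname{Tr}T$ is tight.

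The matrices $Y^\top TY/k$ and $T^{1/2}YY^\top T^{1/2}/k$ have the same nonzero eigenvalues. By the Hoffman–Wielandt inequality,
$$\mathbb E\big[\|\lambda(Y^\top TY/k)-\lambda(T)\|^2\mid T\big]\le\frac{(\operatorname{Tr}T)^2+\operatorname{Tr}T^2}k\le\frac{2(\operatorname{Tr}T)^2}k .$$
So the Lévy–Prokhorov distance between the laws of $\lambda(T)$ and $\lambda(\mathcal Z_k/k)$ has a $\limsup$ in $N$ that tends to zero as $k\to\infty$. Both sequences of laws are therefore Cauchy, and they have a common limit $\mathcal E$.

To prove positivity, fix $j$ and take $k=j+1$. Write $T=T_1+T_2$, where $T_1$ carries the $j-1$ largest eigenvalues. Then
$$\mathbb E\big[\|Y^\top T_2Y-\operatorname{Tr}(T_2)I_k\|_F^2\mid T\big]\le C_k\,\lambda_j(T)\operatorname{Tr}T,$$
and $Y^\top T_1Y$ has a kernel of dimension at least two. The gap between the two smallest eigenvalues of $Y^\top TY$ is therefore $O_P(\sqrt{\lambda_j(T)})$. Since $\mathcal Z_k$ has a density, this gap has an almost surely positive limit in law. Hence $1/\lambda_j(T)$ is tight.

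Finally, suppose that the longest chain is unique. Orthogonal invariance of the $Z_a$ shows, by induction along the chain, that $\omega\mathcal Z_k^{-1}$ has the law of $(Z_1\cdots Z_\ell)(Z_1\cdots Z_\ell)^\top$. For $\ell=1$, Edelman's theorem [11] states that $\mathbb P(k\,s_1(Z_1)^2>t)\to e^{-t/2-\sqrt t}$. ∎

### 4.4 Proof of Theorem 3.3

With the response as the only label,
$$E_{\rm test}=\binom{\hat\theta}{-1}^{\!\top}\bar{\mathbf K}\binom{\hat\theta}{-1}.$$
By (A1) and the presence of noise, $cI\preceq\bar{\mathbf K}\preceq CI$ and $\rho_a\ge c$. Part (ii) follows from Theorem 3.1, applied conditionally on $W$, and Lemma 2.4.

**Part (iii).** Take as labels the $k-1$ added features, followed by the response. The lower bound in (A1) holds for the enlarged set of neurons, by the proof of Lemma 2.1. Together with the noise, it gives $\rho_a\succeq cI_k$.

The interpolating coefficient vectors, with $-1$ appended, are the vectors $\Psi z$ with $z_k=1$. Let $a$ be the last block of the chain. By Theorem 3.1, both $N^{-\ell}\Psi^\top\Psi$ and $N^{-\ell}\Psi^\top\bar{\mathbf K}\Psi$ are asymptotically multiples of $R_a$. The interpolant of minimal norm therefore satisfies
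$$N^{-\ell}E_{\rm test}=t_a(\bar{\mathbf K})\min_{z_k=1}z^\top R_az+o_P(1)=\frac{t_a(\bar{\mathbf K})}{(R_a^{-1})_{kk}}+o_P(1).$$
For Gaussian $Z_b$, the ratio $(R_b^{-1})_{kk}/(\Xi_b^{-1})_{kk}$ is a $\chi^2_k$ variable independent of the earlier blocks. Induction along the chain gives the stated law. The remaining factor from the first block is $\min_{z_k=1}z^\top\rho_{a_1}z$, which lies between $c\sigma^2$ and $C$ for every $k$.

**Part (i).** We first prove a fact about wide matrices. Let $(\Phi'\ y')$ satisfy Assumption 2.2 with $k=1$, for a pattern with the property of $\mathcal P_{\rm h}$. Let $P'$ be the projection on its kernel, and let $e$ be the last basis vector. We claim that $\Phi'$ has full row rank w.h.p., and that
$$1/\|P'e\|=O_P(1),\qquad \min_\nu\operatorname{Tr}(\Pi_\nu P')\ge cN\ \text{ w.h.p.}\tag{4.13}$$

Append standard Gaussian rows until $\Phi'$ becomes square. In the new pattern, every nonempty proper set of rows meets more columns than it has elements. So the pattern has a perfect matching and consists of one block.

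By Theorem 3.1, the new matrix is invertible w.h.p. Its unit kernel vector $v=\Psi/\|\Psi\|$ satisfies $1/(N\langle e,v\rangle^2)=O_P(1)$, and $v^\top\Pi_\nu v\ge c$ w.h.p.

Given $(\Phi'\ y')$, the vector $\pm v$ is uniform on the unit sphere of the range of $P'$, which has dimension at least $N$. The conditional means of $\langle e,v\rangle^2$ and $v^\top\Pi_\nu v$ are thus at most $\|P'e\|^2/N$ and $\operatorname{Tr}(\Pi_\nu P')/N$. Markov's inequality gives (4.13).

Now let $\Phi_{\rm v},\Phi_{\rm s},\Phi_{\rm h}$ be the diagonal parts of $\Phi$ in (1.1). The claim applies to $\Phi_{\rm h}$ and, by Lemma 2.1, to $\Phi_{\rm v}^\top$. So w.h.p. $\Phi_{\rm v}$ has full column rank, $\Phi_{\rm s}$ is invertible and $\Phi_{\rm h}$ has full row rank. Consequently $\hat\theta$ is computed in three steps: least squares in the first part, an exact solution in the second, and minimum-norm interpolation in the third.

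*First part.* Condition on $X$ and $y$. Let $\varphi_j$ be column $j$ of $\Phi_{\rm v}$, and let $P^{(j)}$ project on the orthogonal complement of the other columns. Then
$$\hat\theta_j=\frac{\langle P^{(j)}\varphi_j,y_{\rm v}\rangle}{\|P^{(j)}\varphi_j\|^2}.$$
Apply (4.13) to $\Phi_{\rm v}^\top$ with a Gaussian label. Removing the label changes the traces by at most one. Since $P^{(j)}$ dominates the projection on the kernel of $\Phi_{\rm v}^\top$, (A1) gives $\operatorname{Tr}(\operatorname{Cov}(\varphi_j)P^{(j)})\ge cN$ for all $j$, w.h.p.

By (A2) and a union bound, all denominators are then at least $cN$, w.h.p. Each numerator has second moment at most $C\|y\|^2=O_P(N)$. Hence $\|\hat\theta_{\rm v}\|=O_P(1)$.

*Second part.* Condition on $W$ and on the rows of the first part. The residual labels $y_i-\langle\phi_i[\mathrm v],\hat\theta_{\rm v}\rangle$ satisfy Assumption 2.2, and the noise gives $\rho_a\ge c$. If this part is nonempty, Theorem 3.1 gives $\|\hat\theta_{\rm s}\|^2\asymp_PN^\ell$.

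*Third part.* Condition also on the rows of the second part. Let $y'$ be the vector of residual labels, divided by $1+\|\hat\theta_{\rm v}\|+\|\hat\theta_{\rm s}\|$. Since $1+\|\Phi_{\rm h}^+y'\|^2=1/\|P'e\|^2$, (4.13) gives $\|\hat\theta_{\rm h}\|^2=O_P(N^\ell)$.

Altogether, $E_{\rm test}\asymp_P1+\|\hat\theta\|^2\asymp_PN^\ell$. ∎

## 5 Examples

**The mixture model of [1].** Suppose that $W$ has a constant profile and that each row of the data profile has average variance bounded below. Then $\mathcal P$ is full. For Gaussian data and a nonlinear odd activation, the ridgeless error is bounded in probability at every fixed rational ratio $m/n\ne1$. In particular, when $p\neq n$, a peak at $m=p$ does not grow with the dimension. At $m=n+k-1$, the error is asymptotically $\omega N/\chi_k^2$.

**Nested modalities.** Split the coordinates into $L$ modalities of equal size. Let group $\nu$ read modality $\nu$, and let class $\mu$ contain modalities $1,\dots,\mu$. Then $\mathcal P$ is triangular and $\ell=L$. At $m=n$ the error is of order $N^L$, and the hard edge is that of a product of $L$ real Gaussian matrices.

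**A peak away from $m=n$.** For $\mathcal P=\left(\begin{smallmatrix}1&0&0\\1&1&1\end{smallmatrix}\right)$ we have $m=3n/2$ and $\ell=1$. The error is of order $N$, although the model is over-parameterized.

**Independent entries.** In this case (2.1) is Sinkhorn scaling: $M_a$ is diagonal, and the matrix $s_{ij}^2/(n_a\kappa_i(M_a)_{jj})$ is doubly stochastic. For a single block, Edelman's law holds with $\omega N=\big(n^{-1}\sum_i\kappa_i^{-1}\big)\operatorname{Tr}M_a^{-1}$.

**The log-gamma polymer.** Index the classes and groups by the sites of $\{1,\dots,s\}^2$. Let class $\mu$ meet the groups $\mu$, $\mu-(1,0)$ and $\mu-(0,1)$. With independent entries of unit variance and a standard Gaussian vector $y$, all the weights in the polymer equal one. Hence
$$N^{-(2s-1)}\|\Phi^{-1}y\|^2\Longrightarrow\sum_{\pi}\prod_{a\in\pi}Z_a^{-2},$$
where $\pi$ runs over the up-right paths from $(1,1)$ to $(s,s)$. Up to the factor $2^{-(2s-1)}$, this is the partition function of [4] with parameter $1/2$. Its logarithm has Tracy–Widom fluctuations as $s\to\infty$ [24].

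## Appendix

### A.1 Proof of Lemma 2.1

In case (a), (A1) is immediate, (A2) is the standard moment bound for quadratic forms [25, Lemma B.26], and (A3) is Lyapunov's central limit theorem.

In case (b), write $\phi_i=h(z)$ with $z=B_ig$, where $g$ is standard Gaussian and $B_i=p^{-1/2}W\operatorname{diag}_l(\gamma_{il})$. Let $\mathcal W$ be the event on which $\|W\|\le C\sqrt p$ and
$$\max_{i,j,j'}\big|(B_iB_i^\top)_{jj'}-s_{ij}^2\mathbf 1_{j=j'}\big|\le C\sqrt{\log N/N}.$$
It has probability tending to one, by the norm bound for matrices with independent sub-Gaussian entries and Bernstein's inequality. On it, $\|B_i\|\le C$. The rows $\zeta_i$ are centered because $h$ and $f_*$ are odd.

*Proof of (A2).* We use the Gaussian inequality $\|F-\mathbb EF\|_{L^r}\le C_r\big\|\,\|\nabla F\|\,\big\|_{L^r}$ [26]. Put $H_j=1+|h'(z_j)|$ for feature coordinates and $H_j=1$ for the others. The $H_j$ have bounded moments, and
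$$\|\nabla\langle v,\zeta_i\rangle\|^2\le C\sum_jH_j^2v_j^2 .$$
Minkowski's inequality gives $\|\langle v,\zeta_i\rangle\|_{L^r}\le C_r\|v\|$, and in particular $\|\mathbf K_i\|\le C$. Similarly,
$$\|\nabla(\zeta_i^\top B\zeta_i)\|^2\le C\sum_jH_j^2(B\zeta_i)_j^2 .$$
By Hölder's inequality and the bound on linear forms, the right side has $L^r$ norm at most $C_r\|B\|_F^2$.

*Proof of (A1).* If $s_{ij}=0$, the corresponding feature vanishes. On the remaining neurons, let $\varrho$ be the correlation matrix of $z$. Let $b_{rj}$ be the coefficients of $h(\sqrt{\operatorname{Var}z_j}\,\cdot)$ in the orthonormal Hermite basis. Mehler's formula gives
$$K_i=\sum_{r\text{ odd}}\operatorname{diag}_j(b_{rj})\,\varrho^{\circ r}\,\operatorname{diag}_j(b_{rj}),$$
where $\varrho^{\circ r}$ is the entrywise power. The term $r=1$ is positive semidefinite. For $r\ge3$,
$$\|\varrho^{\circ r}-I\|\le\max_j\sum_{j'\ne j}|\varrho_{jj'}|^3\le\|\varrho\|^2\max_{j\ne j'}|\varrho_{jj'}|=o(1).$$
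Thus $K_i\succeq(1-o(1))\operatorname{diag}_j(\sum_{r\ge3}b_{rj}^2)$. The last sum is a continuous function of $\operatorname{Var}z_j\in[c,C]$. It is positive because $h$ is nonlinear, so it is bounded below.

*Proof of (A3).* Let $F=\langle v,\phi_i\rangle$. Chatterjee's inequality [27] bounds the total variation distance from $F$ to the Gaussian law with the same mean and variance by
$$\frac{2\sqrt5}{\operatorname{Var}F}\,\big(\mathbb E\|\nabla F\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2F\|^4\big)^{1/4}.$$
The gradient term is bounded. Since $\nabla^2F=B_i^\top\operatorname{diag}_j(v_jh''(z_j))B_i$, we have $\mathbb E\|\nabla^2F\|^4\le C\sum_jv_j^4\to0$. This proves (A3) when $\operatorname{Var}F$ is bounded below. When $\operatorname{Var}F\to0$, it is trivial.

The statement for $\Phi^\top$ follows by exchanging $X$ and $W$. ∎

### A.2 Proof of Lemma 2.2

Within the block, write $K_i$ for $K_i[J_a]$ and $n$ for $n_a$. Write $i\sim j$ if the pattern allows the entry $(i,j)$. For $\alpha\in\mathbb R^n$ with $\sum_i\alpha_i=0$, put
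$$T_\alpha=\sum_ie^{\alpha_i}K_i,\qquad F(\alpha)=\log\det T_\alpha .$$
By (A1), $T_\alpha$ is comparable to $\operatorname{diag}_j(\sum_{i\sim j}e^{\alpha_i})$. Hence $F(\alpha)\ge\sum_j\max_{i\sim j}\alpha_i-Cn$. Moreover,
$$\sum_j\max_{i\sim j}\alpha_i=\int_{\mathbb R}\big(|\mathcal N(I_s)|-|I_s|\big)\,ds,\tag{A.1}$$
where $I_s=\{i:\alpha_i>s\}$ and $\mathcal N(I_s)$ is its set of neighbours.

By strong connectivity, a nonempty proper set of classes meets at least one more group than it has elements. So the integrand is at least $1$ when $I_s$ is nonempty and proper. It is at least $N$ when $I_s$ is also a union of classes.

The first bound shows that $F$ is coercive, so it has a minimizer $\alpha$. The stationarity condition is (2.1) with $\kappa_i=e^{-\alpha_i}$. By (2.1) and (A1), the $\alpha_i$ of one class differ by at most $C$. Let $\bar\alpha$ be obtained by averaging $\alpha$ within classes. Applying (A.1) to $\bar\alpha$ gives
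$$n\log n+N(\max\bar\alpha-\min\bar\alpha)-Cn\le F(\alpha)\le F(0)\le n\log n+Cn .$$
Hence $\max_i|\alpha_i|\le C$, which gives the bounds on $\kappa_i$ and $M_a$.

The Hessian of $F$ is the quadratic form
$$\frac12\sum_{i,j}Q^\alpha_{ij}(z_i-z_j)^2,\qquad Q_{ij}^\alpha=e^{\alpha_i+\alpha_j}\operatorname{Tr}(K_iT_\alpha^{-1}K_jT_\alpha^{-1})\ge0 .$$
If $\alpha$ is bounded and the classes of $i$ and $j$ meet a common group $\nu$, then
$$Q_{ij}^\alpha\ge c\,\|\Pi_\nu T_\alpha^{-1}\Pi_\nu\|_F^2\ge c/N .$$
This relation connects the classes of the block. So the Hessian is at least $c\|z\|^2$ when $\sum_iz_i=0$. Thus $F$ is convex, and uniformly strongly convex on sets where $\max_i|\alpha_i|$ is bounded. Uniqueness follows.

At the minimizer, $Q^\alpha=Q$. This is a Gram matrix, its rows sum to one by (2.1), and the Hessian bound is its spectral gap. ∎

### A.3 Proof of Lemma 2.4

Let $W,W'\in\mathcal W$ and put $\delta=\|W-W'\|_F/\sqrt p$. Suppose that $\delta\le1$. The rows built from $W$ and $W'$ with the same sample satisfy $\mathbb E\|\zeta_i-\zeta_i'\|^2\le C\delta^2$. Hence $\|\mathbf K_i-\mathbf K_i'\|\le C\delta$.

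The two functions $F$ of Section A.2 then differ by at most $Cn\delta$ on bounded vectors. By strong convexity, their minimizers satisfy $n^{-1}\|\alpha-\alpha'\|^2\le C\delta$. So $\mathbf M_a$, $\mathbf S_a$ and all the weights change by at most $C\sqrt\delta$.

By Gaussian concentration, two subsets of $\mathcal W$ with probabilities bounded below are at Frobenius distance $O(1)$ from each other. This corresponds to $\delta=O(N^{-1/2})$. Each weight, taken entrywise for $\rho_a$, is therefore within $o_P(1)$ of its median. ∎
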